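# LOWER BOUNDS ON THE NUMBER OF LP SOLVES IN BLACK-BOX ITERATIVE ROUNDING FOR STEINER NETWORKS

Claude

*Autonomous unpublished manuscript*

Jain's factor 2 algorithm for the generalized Steiner network problem solves a new linear program in every iteration. We ask how many iterations a better rounding step could save. A rounding rule may be randomized and may buy any edges. It knows the graph and the costs, but it learns about the requirements only from optimal solutions of the residual LP, and its decisions are final. We first assume that it discards only edges of value zero.

To come within a fixed factor below 4 of the LP optimum, every such rule needs $\Omega(n)$ iterations on Steiner forest instances with $n$ terminals. For any factor $\alpha$ it needs $\Omega(\log n/\log\alpha)$ iterations. For Steiner forests the first bound is tight when $2\le\alpha<4$, and the second when $\alpha\ge4$. If the rule may discard arbitrary edges, a fixed factor below 4 still requires polynomially many iterations.

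## 1. Introduction

Let $G=(V,E)$ be a multigraph with edge costs $c$, and let $f:2^V\to\mathbb Z$ be weakly supermodular. We want a cheapest set of edges that has at least $f(S)$ edges in every cut $\delta(S)$. The linear relaxation is

$$\min \sum_{e\in E}c_ex_e \tag{1}$$

subject to:

$$\forall S\subseteq V:\ \ x(\delta(S))\ge f(S),\qquad\qquad \forall e\in E:\ \ 0\le x_e\le 1 .$$

Its optimal value is denoted by $z^*$.

Jain [7] proved that every nonzero basic solution of LP (1) has a coordinate of value at least $\frac12$. His algorithm buys all such edges, solves the residual LP, and repeats. It pays at most $2z^*$. He suggests that an algorithm which solves the LP only once loses something, and he names the need for one LP per iteration as a point to be improved. We prove a form of the first remark and set limits on the improvement.

The obvious way to save iterations is to buy more edges in each, and to accept a worse factor. One could lower the threshold from $\frac12$ to $\frac1\alpha$, sample edges according to their values, or compare the current solution with earlier ones. We treat all such *rounding rules* together. Like Jain's rule, they reach $f$ only through the LP solver. A rule is *cautious* if it discards only edges of value zero.

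For Steiner forest instances with $n$ terminals, the worst-case number of iterations that the best cautious rule needs to reach cost $\alpha z^*$ is

$$\Theta(n)\quad\text{for fixed } 2\le\alpha<4,\qquad\qquad \Theta\!\left(1+\frac{\log n}{\log\alpha}\right)\quad\text{for }\alpha\ge4 .$$

The two lower bounds are the contribution of this paper. The upper bounds follow quickly from known facts and are included to show tightness.

Thus Jain's algorithm uses, up to a constant, as few iterations on these instances as any cautious rule of factor 3.99. With $t$ iterations, a cautious rule can guarantee only a factor $m^{\Omega(1/t)}$, where $m=|E|$. In particular, rounding a single LP solution loses a polynomial factor. Below factor 4, we also prove a bound of $m^{\Omega(1)}$ iterations for rules that need not be cautious.

Faster implementations of iterative rounding, such as [3], reduce the time spent on the linear programs. We know of no earlier lower bound on their number. The bad example of Aazami, Cheriyan and Laekhanukit [1] concerns the factor obtained for node connectivity. Klein and Young [8] bound the number of iterations of a different black-box method, Dantzig–Wolfe optimization.

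The closest earlier work concerns single basic solutions. Vertices of the subtour polytope with very few large edges go back to Boyd and Pulleyblank [2]. Pritchard [10] found vertices with exponentially small coordinates, and we use his construction as a gadget. One bad vertex does not suffice here, because the rule may buy some edges and so move the optimum. We need instances in which most coordinates stay equal to one small number for many iterations, whatever the rule buys within its budget.

These are lower bounds for a method, and they do not show hardness of approximation. When the demands are given explicitly, Steiner forest has a factor 2 algorithm that solves no LP [5].

## 2. Preliminaries

A *Steiner forest instance* is a multigraph with a set of demand pairs, whose vertices are the *terminals*. A vector $x\ge0$ is *feasible* if every cut that separates a demand pair has value at least 1. Truncating coordinates at 1 preserves feasibility, so we may ignore the upper bounds when comparing costs. The instance is *spanning* if all pairs are demand pairs. A set $S$ is *tight* if $x(\delta(S))=1$, and its *slack* is $x(\delta(S))-1$.

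The next lemma is the usual shrinking argument for subtour constraints.

**Lemma 2.1.** *In a spanning instance, let $x\ge0$ and let $T$ be tight. If $x(\delta(S))\ge1$ for all nonempty $S\subseteq T$, and $x$ is feasible after $T$ is contracted, then $x$ is feasible.*

**Proof.** The hypotheses cover every cut that has a side inside $T$ or disjoint from $T$. For any other $S$, submodularity gives
$$x(\delta(S))\ge x(\delta(S\cap T))+x(\delta(S\cup T))-x(\delta(T))\ge1. \qquad ∎$$

A *binary family* is obtained by partitioning the vertices into three sets, and then splitting every set into two, recursively, down to singletons.

**Corollary 2.2.** *In a spanning instance, let $x\ge0$. If the singletons have nonnegative slack and all other members of some binary family are tight, then $x$ is feasible.*

**Proof.** This is clear for three vertices. Otherwise contract a two-element member, and use induction and Lemma 2.1. ∎

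**Definition 2.3.** A *rounding rule* is a randomized algorithm, of unlimited computing power, that is given $G$ and $c$ but not $f$. In each iteration:

1. It receives an optimal basic solution of the residual LP. This is LP (1) with the bought edges fixed to 1 and the discarded edges fixed to 0.
2. It buys some undecided edges and discards some others. These decisions are final.

The rule is *cautious* if it discards only edges of value 0 in the solution just received. A run *achieves factor $\alpha$ in $t$ iterations* if the edges bought in its first $t$ iterations form a feasible solution of cost at most $\alpha z^*$.

We let the solver return the lexicographically least optimal solution, which is basic. Any choice that depends only on the set of optimal solutions would serve equally well.

The *threshold rule* with parameter $\alpha\ge2$ buys the edges of value at least $\frac1\alpha$. It achieves factor $\alpha$ by the argument of [7, Theorem 3.2], and $\alpha=2$ is Jain's algorithm.

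**Disguised instances.** Let $H$ be a Steiner forest instance without isolated vertices. We call its edges *links*, and give them positive integer lengths $w_e$. Replace each link $e$ by a path of $Lw_e$ edges of cost 1, and let $m$ be the total number of edges.

Let $G$ be a matching with $m$ edges, and let $\pi$ be a bijection from these to the edges of the subdivided graph. Fixing orientations, $\pi$ also maps the vertices of $G$ onto those of the subdivided graph. Let $Z$ be the graph that joins every two vertices of $G$ with the same image. Choose one preimage of each terminal, and let $f_0(S)$ be 1 if $S$ separates the chosen preimages of a demand pair, and 0 otherwise. Put

$$f(S)=f_0(S)-|\delta_Z(S)| .$$

This function is weakly supermodular by [7, Theorems 2.2 and 2.5]. It is positive only on sets that cut no edge of $Z$. Hence LP (1) for $(G,f)$ is exactly the Steiner forest LP of the subdivided graph, with its variables permuted by $\pi$. We call $(G,f)$ a *disguised* Steiner forest instance.

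Consider a residual LP of this instance. A link is *dead* if one of its edges has been discarded. The *capacity* of a link is the least value of an edge on it, where bought edges count as 1 and discarded edges as 0. A solution is feasible exactly when its capacity vector is feasible for $H$. This gives the following.

**Observation 2.4.** *In an optimal residual solution, every undecided edge has value equal to the capacity of its link. The capacity vector is optimal for $H$ when the dead links are deleted and each other link costs its number of unbought edges.*

## 3. The lower bounds

**Theorem 3.1.** *Let $0<\varepsilon\le2$ and $t\ge1$. There is a distribution on disguised Steiner forest instances, with $O(t/\varepsilon)$ terminals and $(t/\varepsilon)^{O(1)}$ edges, on which every cautious rule achieves factor $4-\varepsilon$ in $t$ iterations with probability at most $\frac1{10}$.*

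**Theorem 3.2.** *Let $\alpha\ge2$ and $t\ge1$. There is a distribution on disguised Steiner forest instances, with $\alpha^{O(t)}$ edges and terminals, on which every cautious rule achieves factor $\alpha$ in $t$ iterations with probability at most $\frac1{10}$.*

Both theorems come from instances whose optimum can be disturbed only one layer at a time.

**Definition 3.3.** Let $H$ be a Steiner forest instance with positive integer lengths $w$ of total $W$, and let $0<\eta\le\frac14$. We call $H$ *$(K,t,\eta)$-rigid* if there are sets of links $E(H)=X_0\supseteq X_1\supseteq\dots\supseteq X_t$ with the following properties.

- **(R1)** The vector with all entries $1/K$ is feasible.
- **(R2)** $w(X_t)\ge(1-\eta)W$, and some terminal has all its links in $X_t$.
- **(R3)** Let $1\le i\le t$. Delete some links outside $X_{i-1}$, so that there remains a feasible vector equal to $1/K$ on $X_{i-1}$. Give the remaining links any costs with $0\le c_e\le w_e/\eta$ and $\sum_{e\in X_{i-1}}|c_e-w_e|<\frac1{20}$. Then every optimal solution equals $1/K$ on $X_i$.

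**Theorem 3.4.** *For every $t\ge1$ and $0<\eta\le\frac14$, there is a $(4,t,\eta)$-rigid spanning instance with $O(t/\eta)$ vertices and $W=O(t^2/\eta^2)$.*

**Theorem 3.5.** *For every $t\ge1$ and $\alpha\ge2$, there is a $(K,t,\frac14)$-rigid instance with $K\ge4\alpha$ and $W=\alpha^{O(t)}$.*

These are proved in Sections 5 and 6. With the next lemma they give Theorem 3.1, on taking $\eta=\varepsilon/12$, and Theorem 3.2.

**Lemma 3.6.** *Let $H$ be $(K,t,\eta)$-rigid. Disguise it with $L=\lceil200W^3\eta^{-2}\ln(40tW)\rceil$ and a uniformly random $\pi$. Then a cautious rule achieves factor $(1-3\eta)K$ in $t$ iterations with probability at most $\frac1{20}$.*

**Proof.** Fix the random choices of the rule. We compare the true run with a *mock run*. In iteration $i$ of the mock run, the residual LP is altered before it is solved. Every link of $X_i$ is given capacity $1/K$, whatever has been bought on it, and every undecided edge on such a link is given the value $1/K$. The mock run stops if this LP is infeasible.

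The first $i$ mock answers depend only on which edges of $G$ occupy the positions on links outside $X_i$. Conditional on this information, the other edges of $G$ are placed on the links of $X_i$ uniformly at random. Let $\varphi_i$ be the fraction of these edges that are unbought after iteration $i$. For $e\in X_i$, the number $N_i(e)$ of unbought edges on $e$ is then hypergeometric with mean $\varphi_iLw_e$. Hoeffding's inequality for sampling without replacement [6] gives

$$\Pr\Big[\,|N_i(e)-\varphi_iLw_e|\ge\frac{\eta L}{20W}\Big]\le2\exp\Big(-\frac{\eta^2L}{200W^3}\Big)\le\frac1{20tW}.$$

There are at most $W$ links, and there is no deviation for $i=0$. So with probability at least $\frac{19}{20}$ none of these deviations occurs. Fix such a $\pi$, and suppose that the true run achieves the stated factor. By (R1) we have $z^*\le m/K$, so the run buys at most $(1-3\eta)m$ edges.

We show by induction that the two runs agree. Suppose they agree through iteration $i-1$. The links of $X_{i-1}$ hold at least $(1-\eta)m$ edges, so $\varphi_{i-1}\ge\eta$. Divide the link costs of Observation 2.4 by $\varphi_{i-1}L$. The resulting costs satisfy both conditions in (R3).

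The previous capacity vector is feasible and equals $1/K$ on $X_{i-1}$. It vanishes on the dead links, because the rule is cautious. (For $i=1$ use the constant vector.) Thus (R3) applies, and every optimal residual solution gives the value $1/K$ to all undecided edges on $X_i$. Each link of $X_i$ has such an edge, since its scaled cost is positive. Hence the true LP and the mock LP have the same optimal solutions, and the runs agree in iteration $i$.

After iteration $t$, the same estimate shows that every link of $X_t$ has an unbought edge. The terminal named in (R2) is then connected to no other terminal, a contradiction. ∎

## 4. An example

We first treat the threshold rule. This case needs no disguise, and it introduces the graph used for Theorem 3.4.

For $h\ge4$, the graph $G_h$ has three *legs*. Each leg has vertices $v_1,\dots,v_h$ and, for $1\le i<h$, two edges of *index* $i$:

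$$a_i=v_iv_{i+1},\qquad b_i=v_iv_{\min(i+3,h)} .$$

There are also six *central* edges. Three of them form a triangle on the vertices $v_1$. The other three, the *cross edges*, join $v_2$ of each leg to $v_3$ of the next leg, cyclically.

Within a leg, we write $a_0,b_{-2}$ for the triangle edges at $v_1$, and $b_{-1},b_0$ for the cross edges at $v_2,v_3$. Let $T_i=\{v_i,\dots,v_h\}$. Then

$$\delta(v_i)=\{a_{i-1},b_{i-3},a_i,b_i\}\ \ (i<h),\qquad \delta(T_i)=\{a_{i-1},b_{i-3},b_{i-2},b_{i-1}\}\ \ (i\le h).$$

The sets $\{v_i\}$ and $T_i$ of the three legs form a binary family $\mathcal L_h$. By Corollary 2.2, the vector with all entries $\frac14$ is feasible. For $k\ge4$, contracting $T_k$ in every leg and deleting loops turns $G_h$ into $G_k$.

For a real vector $z$ on the edges and a fixed leg, put $s_i=z(\delta(v_i))$ and $\tau_i=z(\delta(T_i))$. For $1\le i<h$ we have

$$2z(a_{i-1})+2z(b_{i-3})=s_i+\tau_i-\tau_{i+1}, \tag{2}$$

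$$2z(a_i)+2z(b_i)=s_i-\tau_i+\tau_{i+1}, \tag{3}$$

$$2z(b_{i-2})+2z(b_{i-1})=\tau_i+\tau_{i+1}-s_i . \tag{4}$$

**Lemma 4.1.** *Let $D=\sum_{S\in\mathcal L_h}|z(\delta(S))|$. Then $|z_e|\le3D$ for every central edge and every edge of index at most $h-2$.*

**Proof.** Equation (2) with $i=1$, taken in the three legs, gives the three pairwise sums of the triangle edges. Equation (4) does the same for the cross edges. Hence $|z_e|\le D/4$ on central edges.

For $1\le i\le h-2$, equation (2) at $i+1$ determines $z(a_i)$ from $z(b_{i-2})$. Equation (3) then determines $z(b_i)$. Tracing an edge back to a cross edge uses each equation at most once. The halved right-hand sides of all the equations (2) and (3) have total absolute value at most $2D$. ∎

**Theorem 4.2.** *Consider the spanning instance on $G_h$, which has $n=3h$ vertices. Give cost 3 to the leg edges $a_i$, cost 5 to the leg edges $b_i$, cost 4 to the triangle edges and cost 7 to the cross edges. For $2\le\alpha<4$, the threshold rule takes at least $n/3-2$ iterations. In each of the first $n/3-3$ iterations the optimal solution is unique.*

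**Proof.** Let $x$ equal $\frac12$ on the three edges $a_{h-1}$, 0 on the three edges $b_{h-1}$, and $\frac14$ elsewhere. Since $a_{h-1}$ and $b_{h-1}$ are parallel, $x$ is feasible and all of $\mathcal L_h$ is tight.

Put $\epsilon_i=(-1)^{h-i}/2$, and define dual values in each leg by

$$y(v_1)=y(T_2)=1+\tfrac{\epsilon_1}2,\qquad y(T_1)=1-\tfrac{\epsilon_1}2,\qquad y(T_h)=\tfrac52,$$

$$y(v_i)=1+\epsilon_i\ \ (2\le i<h),\qquad y(T_i)=1\ \ (3\le i<h).$$

For every edge other than $b_{h-1}$, the values of the sets it crosses add up to its cost. For $b_{h-1}$ they add up to $3<5$. So $x$ is optimal. All the dual values are positive, so every optimal solution is tight on $\mathcal L_h$ and vanishes on the edges $b_{h-1}$. By Lemma 4.1 and (3), it equals $x$.

The rule therefore buys exactly the three edges $a_{h-1}$. Contracting them leaves $G_{h-1}$ with the same costs, together with loops. This repeats until the iteration on $G_4$ is over, and at least one more iteration follows. ∎

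## 5. Proof of Theorem 3.4

A general rule can change the costs near the tips of the legs in any way it likes. By (2) and (3), a disturbance can travel along a leg as an alternating pattern, without creating any slack. We choose lengths that make it cheapest to stop this pattern at once.

Let $h$ be the least multiple of 4 with $h\ge40t/\eta$. In each leg, the following members of $\mathcal L_h$ are *heavy*:

- $\{v_i\}$ for $i\equiv0\pmod 4$;
- $T_i$ for $i\equiv0,1\pmod4$;
- $\{v_1\}$ and $T_2$.

Heavy sets have *price* $35h$. Every other set $\{v_i\}$ or $T_i$ is *light* and has price $h-i$. The length $w_e$ is the total price of the sets that $e$ crosses. Let $X_i$ consist of the central edges and the edges of index at most $h-8i$.

We have already seen (R1). Every set has four boundary edges, and each leg has at least $h/2$ heavy sets. So $W\ge6h\cdot35h$, and clearly $W=O(h^2)$. Fewer than $48t$ edges lie outside $X_t$, and each crosses at most five sets. They therefore carry at most a fraction $40t/h\le\eta$ of the length. All four edges at $v_1$ lie in $X_t$. This proves (R2).

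For (R3), apply the following lemma with $q=h-8i+4$. It places no condition on what happens beyond index $q+2$.

**Lemma 5.1.** *Let $q$ be a multiple of 4 with $8\le q\le h-4$. Let $X$ consist of the central edges and the edges of index at most $q+2$. Delete any edges outside $X$, and let $c\ge0$ satisfy $\sum_{e\in X}|c_e-w_e|<\frac1{20}$. Then every optimal solution equals $\frac14$ on the central edges and on the edges of index at most $q-4$.*

**Proof.** Let $x$ be optimal, extended by zero to the deleted edges. Apply the notation of Section 4 to $z=x-\frac14$, so that $s_i,\tau_i\ge0$ are the slacks of $x$. Call the sets $\{v_i\}$ with $i\le q$ and $T_i$ with $i\le q+1$ *inner*. We construct a feasible $x'$ that differs from $x$ only on $X$, and then compare costs.

**Construction of $x'$.** We treat each leg separately. Put

$$\sigma=s_q+\tau_q+\tau_{q+1},\qquad \lambda=\min\{z(b_{q-2}),\tfrac14\}.$$

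Thus $|\lambda|\le\frac14$. Let $r=q-2$ if $\lambda\ge0$, and $r=q-1$ otherwise. Define $x'$ as follows.

1. On central edges and edges of index at most $r-2$, it equals $\frac14$.
2. For $r-1\le i\le q-1$, put $x'(b_i)=\frac14+(-1)^i\lambda$ and $x'(a_i)=\frac14-(-1)^i\lambda$, except that $x'(a_r)=\frac14$.
3. Change $x(a_q)$ and $x(b_q)$ by the least total amount that keeps them nonnegative and makes their sum $\frac12$.
4. Add $2\sigma$ to each of $x(a_{q+1})$ and $x(a_{q+2})$, and leave all other edges unchanged.

Substitution shows that all inner sets are tight for $x'$, except that $\{v_r\}$ has slack $2|\lambda|$.

By (4), $|z(b_{q-2})+z(b_{q-1})|\le\sigma/2$. Since $z\ge-\frac14$, this gives $0\le z(b_{q-2})-\lambda\le\sigma/2$. So $b_{q-2}$ changes by at most $\sigma/2$, and $b_{q-1}$ by at most $\sigma$. By (3), the change in step 3 is at most $\sigma/2$. The total change on $\delta(T_{q+1})$ is therefore at most $2\sigma$.

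**Feasibility.** By Corollary 2.2, $x'$ is feasible once the three sets $T_{q+1}$ are contracted. By Lemma 2.1, it remains to check the nonempty sets $S\subseteq T_{q+1}$. Every edge of $\delta(T_{q+1})$ has an end in $C=\{v_{q+1},v_{q+2},v_{q+3}\}$.

- If $S$ misses $C$, no edge of $\delta(S)$ has changed.
- If $S$ contains $C$, then $\delta(S)\supseteq\delta(T_{q+1})$, which has value 1.
- Otherwise $\delta(S)$ contains $a_{q+1}$ or $a_{q+2}$, and the added $2\sigma$ makes up for any loss.

**The saving in length.** Summing over all three legs, let $A$ be the total slack of $x$ on heavy inner sets. Let $B$ be its total slack on the light inner sets other than the three sets $\{v_r\}$. The three values of $\sigma$ add up to at most $A$.

Subtract (2) at $i+1$ from (3) at $i$, and sum over $i=2,4,\dots,q-2$. This gives

$$2z(b_{q-2})=\sum_{i=2}^{q-1}(-1)^is_i+\rho,\qquad\text{where }\rho=2z(b_0)+\tau_q-\tau_2 . \tag{5}$$

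Equation (4) at $i=1$ involves only heavy sets, so $|z(b_0)|\le A/4$. Hence the three values of $|\rho|$ add up to at most $3A$. Multiplying (5) by $(-1)^r$, we get

$$2|\lambda|\le s_2+\dots+s_r+|\rho| . \tag{6}$$

Now $w\cdot(x-x')$ is the sum, over $\mathcal L_h$, of price times decrease in slack. On the inner sets of a leg, $x'$ pays only $(h-r)\,2|\lambda|$, which we bound by (6). The term $s_r$ then cancels. Every light $\{v_i\}$ with $i<r$ has price at least $h-r+1$. So the inner sets contribute at least

$$(35h-h-3h)A+B=31hA+B .$$

The only other sets whose slack can change are $\{v_{q+1}\}$, $\{v_{q+2}\}$, $\{v_{q+3}\}$, $T_{q+2}$ and $T_{q+3}$. These are light, and each slack changes by at most $6\sigma$. They contribute at least $-30hA$. Hence

$$w\cdot(x-x')\ge A+B . \tag{7}$$

**The distance moved.** Equation (5) also gives

$$\big|s_r-2|\lambda|\big|\le\sum_{2\le i<q,\ i\ne r}s_i+|\rho|+\sigma .$$

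Over the three legs, the right side adds up to at most $5(A+B)$. So the values $|(x-x')(\delta(S))|$, taken over the inner sets, add up to at most $6(A+B)$. We apply Lemma 4.1 to $x-x'$ in $G_{q+1}$. The edges of steps 3 and 4 change by at most $2A$, so

$$\|x-x'\|_\infty\le18(A+B). \tag{8}$$

By (7) and (8), $c\cdot(x-x')\ge(1-\frac{18}{20})(A+B)$. Since $x$ is optimal, $A+B=0$. Then $x=x'$ by (8), and the lemma follows because $r-2\ge q-4$. ∎

## 6. Proof of Theorem 3.5

Here each edge of a gadget is replaced by parallel strands, and a much cheaper copy of the gadget holds each strand at the value $1/K$. The gadget is Pritchard's Fibonacci vertex [10]. We include its verification because we also need a quantitative form of its uniqueness.

**Lemma 6.1.** *Let $\ell\ge4$ and $K=2F_\ell$, where $F_1=F_2=1$ and $F_i=F_{i-1}+F_{i-2}$. There are a spanning instance $\Gamma$, an edge $e_0$, and positive integers $k_e\le K/2$ and $\gamma_e$, such that:*

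1. *$k_{e_0}=1$, and $x^\circ=k/K$ is feasible;*
2. *$\gamma\cdot(x-x^\circ)\ge\|x-x^\circ\|_1$ for every feasible $x$;*
3. *$Q=\sum_ek_e\gamma_e$ is at most $K^{O(1)}$.*

**Proof.** The vertices are $p_i,q_i$ for $1\le i\le\ell$. The $4\ell-3$ edges are as follows.

| edge | $k_e$ | range |
|---|---|---|
| $p_iq_i$ | $F_\ell$ | $1\le i\le\ell$ |
| $p_1q_i$ and $p_ip_{i+1}$ | $F_{\ell-i}$ | $2\le i\le\ell-1$ |
| $q_ip_{i+2}$ | $F_\ell-F_{\ell-i}$ | $1\le i\le\ell-2$ |
| $q_1p_2$ | $F_{\ell-1}$ | |
| $q_{\ell-1}q_\ell$ | $F_\ell-1$ | |
| $e_0=p_1q_\ell$ | $1$ | |

Let $S_i=\{p_j,q_j:j\ge i\}$. Every vertex has weighted degree $K$. For $2\le i<\ell$, the weight between $\{p_i,q_i\}$ and $S_{i+1}$ is $K/2$. So the singletons, the pairs $\{p_i,q_i\}$ and the sets $S_3,\dots,S_{\ell-1}$ are tight for $x^\circ$. They form a binary family $\mathcal F$ with $4\ell-3$ members, and Corollary 2.2 gives the first claim.

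The cut vectors of $\mathcal F$ are independent. To see this, suppose that $z(\delta(S))=0$ for all $S\in\mathcal F$. Then $z(p_iq_i)=0$ for all $i$. Put $g_1=z(q_1p_2)$, and $g_i=z(p_1q_i)$ for $i\ge2$.

- For $i<\ell$, the third edge at $q_i$ has value $-g_i$. The equation at $q_\ell$ gives $g_\ell=g_{\ell-1}$.
- For $2\le i<\ell$, the value between $\{p_i,q_i\}$ and $S_{i+1}$ is zero, so $z(p_ip_{i+1})=g_i$.
- The equations at $p_\ell,\dots,p_3$ give $g_{\ell-2}=g_{\ell-1}$ and $g_{i-2}=g_{i-1}+g_i$ for $3\le i<\ell$. Hence $g_i=F_{\ell-i}\,g_{\ell-1}$ for $i<\ell$.
- The equation at $p_2$ now reads $F_\ell\,g_{\ell-1}=0$, so $z=0$.

In the cut matrix of $\mathcal F$, subtract from each row the original rows of its children. A column then has at most two entries 1, at the ends of its edge, and at most one entry $-2$, at the smallest member containing both ends. By Cramer's rule and Hadamard's inequality, the inverse of this integer matrix has entries of absolute value at most $6^{2\ell}$. So every feasible $x$ satisfies

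$$\|x-x^\circ\|_1\le8\ell\,6^{2\ell}\sum_{S\in\mathcal F}\big(x(\delta(S))-1\big).$$

Let $\gamma_e$ be $8\ell\,6^{2\ell}$ times the number of members of $\mathcal F$ that $e$ crosses. The second claim follows, and $Q=2^{O(\ell)}=K^{O(1)}$. ∎

Take the least $\ell\ge4$ with $K\ge4\alpha$, and put $M=40Q$. We define *blocks*, each of which has two *ports*.

A block of depth 0 is a single non-terminal vertex, which serves as both ports. A block of depth $d\ge1$ starts from a copy of $\Gamma-e_0$. All pairs of vertices of this copy are demand pairs, and the ends of $e_0$ are the ports. Each edge $e$ is replaced by $k_e$ blocks of depth $d-1$, the *children on $e$*. Each child is attached by two links, one from each of its ports to the corresponding end of $e$.

The instance $H$ is built like a block of depth $t+1$, except that $e_0$ is also replaced by a child. We call it the *root*. If $N$ has depth $d$ and is a child on $e$, each of its two links has length

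$$w_N=M^{d+1}\gamma_e+M^d\gamma_{e_0}.$$

Let $X_i$ consist of the links attaching the blocks of depth at least $i$.

A block of depth $d$ has at most $Q$ children, and their links have total length at most $4QM^d$. So all the links inside it have total length at most $8QM^d$. In particular $W=\alpha^{O(t)}$. Moreover $w(X_t)\ge2QM^{t+1}$, while the other links have total length at most $8Q^2M^t=QM^{t+1}/5$. The terminals of the root's copy of $\Gamma$ have all their links in $X_t$. This proves (R2).

We build feasible solutions with the next lemma.

**Lemma 6.2.** *Take two disjoint instances with feasible vectors. Suppose that the first has an edge $uv$ and the second an edge $u'v'$, that each of these joins a demand pair, and that both have the same value $\xi\le\frac12$. Replace them by edges $uu'$ and $vv'$ of value $\xi$. The result is feasible for the demands of both instances.*

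**Proof.** Without $u'v'$, the second instance still carries a flow of $1-\xi\ge\xi$ from $u'$ to $v'$. Together with the two new edges, this flow replaces $uv$. The other direction is symmetric. ∎

Start from $x^\circ$ at the root, split every edge into parallel edges of value $1/K$, and insert the children one at a time. Lemma 6.2 then gives (R1). Inserting a block of depth 0 merely subdivides an edge.

**Proof of (R3).** Put $j=i-1$, so that $0\le j<t$. Let $x$ be optimal for costs $c$ as in (R3). For a block $N$ of depth between $j$ and $t$, let $\xi_N$ be the smaller of the values on its two links. Write the total cost of these links as $2w_N+\epsilon_N$, where $|\epsilon_N|<\frac1{20}$.

*Blocks of depth $j$.* For such a block $N$, let $\psi_N(\xi)$ be the least cost of meeting all demands inside $N$, using its surviving inside links and a free edge of capacity $\xi$ between its ports. If $j=0$, then $\psi_N=0$.

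A cut of $N$ extends to a cut of $H$ at the price of one of the two links of $N$, whichever we choose, if it separates the ports, and at no price otherwise. This has two consequences. First, $x$ spends at least $\psi_N(\xi_N)$ inside $N$. Second, the feasible vector assumed in (R3) puts at least $1-1/K$ on every cut of $N$ that separates a demand pair. Each such cut therefore contains a surviving link.

So $\psi_N$ is finite, and lowering $\xi$ can be compensated by raising all surviving inside links by the same amount. Since $c\le4w$,

$$|\psi_N(\xi)-\psi_N(\xi')|\le32QM^j\,|\xi-\xi'| . \tag{9}$$

Altogether we have

$$c\cdot x\ \ge\sum_{j\le\operatorname{depth}N\le t}(2w_N+\epsilon_N)\,\xi_N+\sum_{\operatorname{depth}N=j}\psi_N(\xi_N). \tag{10}$$

The inequality is strict if the two links of some block in the first sum have different values.

*Blocks of larger depth.* For a block $P$ of depth $d(P)>j$, including the root, define a vector $x^P$ on the edges of $\Gamma$. Its entry at $e$ is the sum of $\xi_N$ over the children on $e$. If $P$ is not the root, its entry at $e_0$ is $\xi_P$.

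Every cut of $\Gamma$ extends to a cut of $H$ whose value under $x$ is its value under $x^P$: cut the smaller link of each block concerned. So $x^P$ is feasible for $\Gamma$. Put $\Delta_P=\|x^P-x^\circ\|_1$.

*A competing solution.* Set $\xi'_N=1/K$ for every non-root block of depth greater than $j$. For each block $P$ of depth $j+1$ and each edge $e$, move the values $\xi_N$ of the children on $e$, all in one direction, to values $\xi'_N\ge0$ with sum $x^\circ_e$. Then $\xi'_N\le\frac12$, and the children of $P$ move by at most $\Delta_P$ in total.

Give both links of $N$ the value $\xi'_N$, and fill each block of depth $j$ with a solution attaining $\psi_N(\xi'_N)$. The resulting vector $x'$ is feasible by Lemma 6.2. Its cost is the right side of (10) evaluated at $\xi'$.

We subtract, and expand $w_N$. The right side of (10) exceeds $c\cdot x'$ by

$$\begin{aligned}&\sum_{P}2M^{d(P)}\,\gamma\cdot(x^P-x^\circ)\;+\sum_{j<\operatorname{depth}N\le t}\epsilon_N\Big(\xi_N-\frac1K\Big)\\&\qquad+\sum_{\operatorname{depth}N=j}\Big[(2M^j\gamma_{e_0}+\epsilon_N)(\xi_N-\xi'_N)+\psi_N(\xi_N)-\psi_N(\xi'_N)\Big].\end{aligned}$$

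By Lemma 6.1, the first sum is at least $\sum_P2M^{d(P)}\Delta_P$. The second is at least $-\frac1{20}\sum_P\Delta_P$. By (9), the third is at least $-35QM^j\sum_{d(P)=j+1}\Delta_P$, and $35QM^j<M^{j+1}$.

The total is therefore positive unless every $\Delta_P$ is zero. Since $x$ is optimal, every $\Delta_P$ is zero and (10) holds with equality. Thus both links of every block of depth at least $j+1=i$ have value $1/K$. ∎

## 7. Rules that round down

A rule might discard edges of positive value in order to force a new optimum. Below factor 4 this does not remove the polynomial lower bound.

**Theorem 7.1.** *Let $0<\varepsilon\le2$ and $t\ge1$. There is a distribution on disguised Steiner forest instances with $(t/\varepsilon)^{O(1)}$ edges on which every rounding rule, cautious or not, achieves factor $4-\varepsilon$ in $t$ iterations with probability at most $\frac1{10}$.*

**Proof.** Let $\eta=\varepsilon/12$, and let $W$ be the total length of the instance of Section 5. Put $\beta=\eta/(4tW)$, and take $g=\lceil\beta^{-5}\rceil$ disjoint copies of that instance, each with its own demands. Disguise their union with a uniformly random $\pi$ and $L=\lceil200W^3\eta^{-2}\ln(40tWg)\rceil$. Thus $m=gLW$.

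We use the mock run of Lemma 3.6 with one change. If in iteration $i$ the rule discards an edge on a link of $X_i$, the copy containing it becomes *spoiled*. From then on we condition on the positions of all edges in that copy, and the mock LP treats it truthfully. Call an edge *hidden* if it lies on a link of $X_i$ in an unspoiled copy. The hidden edges remain uniformly placed. So the deviations considered in Lemma 3.6 again have total probability at most $\frac1{20}$.

Suppose that at most $\eta g$ copies are spoiled, and that the rule discards more than $s=\eta g/t$ hidden edges in one iteration. We claim that, except with probability $2e^{-1/(2\beta)}$, it kills all four links at some terminal.

To see this, first select each hidden edge independently with probability $s/(2m)$. A link has at least $L$ edges, so it is hit with probability at least $1-e^{-2\beta}\ge\beta$. Fix one vertex $v_1$ in each unspoiled copy. The probability that none of these has all four links hit is at most $e^{-\beta^4g/2}\le e^{-1/(2\beta)}$.

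By Markov's inequality, the selection has at most $s$ edges with probability at least $\frac12$. For a uniformly random set of given size, the probability of failure is nonincreasing in the size. This proves the claim. Over $t$ iterations the exceptions have probability at most $2te^{-2tW/\eta}<\frac1{20}$.

Now exclude both kinds of exceptional event, and suppose that the true run achieves factor $4-\varepsilon$. It never kills all the links at a terminal. So, as long as it agrees with the mock run, it spoils at most $s$ copies per iteration and at most $\eta g$ in all. At least $(1-2\eta)m$ edges then stay hidden, and at most $(1-3\eta)m$ are bought. Hence $\varphi_i\ge\eta$.

The residual LP splits over the copies. Lemma 5.1 applies in each unspoiled copy, because it allows arbitrary deletions near the tips. The induction of Lemma 3.6 now shows that the two runs agree throughout, and that some terminal is left unconnected. This is a contradiction. ∎

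## 8. Tightness

Theorems 3.1 and 3.2 cannot be improved for Steiner forests, apart from constants. This follows by combining the counting in [7] with splitting off, which was applied to this LP in [4].

**Proposition 8.1.** *On a Steiner forest instance with $n$ terminals and positive costs, disguised or not, the threshold rule takes at most $n-1$ iterations if $\alpha\ge2$, and $O(1+\log n/\log\alpha)$ iterations if $\alpha\ge4$.*

**Proof.** Contract the bought edges and drop the satisfied demands. Let $\nu$ be the number of remaining terminals, and let $x$ be an optimal basic solution. The costs are positive, so removing the upper bounds does not change the set of optimal solutions. Hence $x$ is a vertex of the polyhedron without upper bounds.

Form a multigraph on the terminals, with one edge for every path between two terminals. Let $Y$ be its polyhedron of feasible vectors. For $y\in Y$, let $\Lambda y$ be the load that the paths put on the original edges. This load is feasible.

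Scale $x$ to an Eulerian multigraph. By Mader's theorem [9], any vertex of an Eulerian multigraph can be split off completely while preserving the edge connectivity between all other pairs. Splitting off the non-terminals gives some $y\in Y$ with $\Lambda y\le x$. This $y$ dominates a convex combination of vertices of $Y$. Since $x$ is an optimal vertex and the costs are positive, $x=\Lambda y'$ for a vertex $y'$ of $Y$.

By [7, Theorem 3.1], some path has $y'$-value at least $\frac12$. The rule buys this whole path, so $\nu$ decreases. This gives the first bound.

By the uncrossing argument of [7, Section 4], $y'$ is determined on its support by a laminar family of sets of terminals. So at most $2\nu$ paths have positive value. Every path of value at least $\frac1\alpha$ is bought completely. A component of the bought edges that still separates a demand pair therefore contains exactly one end of each of more than $\alpha$ paths of positive value. Hence at most $4\nu/(\lfloor\alpha\rfloor+1)$ terminals remain, which gives the second bound. ∎

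## 9. Discussion

Jain's theorem supplies one edge of value $\frac12$, and this determines the factor. The number of iterations depends on the other edges. Almost all of the cost can stay on edges of value $\frac14$ for linearly many iterations, and this is why the behaviour changes at factor 4.

The bounds leave several ways to a faster algorithm. They do not apply to an algorithm that changes the objective, adds constraints other than fixing variables, revokes a decision, or examines $f$ between LP solves. Theorem 3.2 also uses the assumption that the rule is cautious. It would be interesting to know whether a changed objective permits factor $2+\varepsilon$ with polylogarithmically many LP solves, for every weakly supermodular function.

As in [7], we have measured cost against $z^*$. Since the integrality gap is at most 2, Theorem 3.2 also holds against the integral optimum, after doubling $\alpha$. We have not shown that the constant 4 survives this change of benchmark. Our results say nothing about whether some other method can beat factor 2.
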